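\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathbb S}
\newcommand{\KP}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\Nt}{\widetilde N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Monotone McKean--Vlasov FBSDEs with jumps\\ beyond the quadratic Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

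\begin{document}
\maketitle

\begin{abstract}
We show how much of the theory of Feng and Garry for $G$-monotone McKean--Vlasov forward--backward SDEs with jumps survives when Lipschitz dependence on the law of $(X,Y,Z,U)$ is measured in $W_p$, $2<p<\infty$, instead of $W_2$. If the forward and backward dimensions agree, existence and uniqueness persist, and on bounded sets a small perturbation of size $\varepsilon$ moves the solution by at most $C\varepsilon(\log\log\frac1\varepsilon)^4$. For systems with random additive forcing and an infinite atomless jump intensity, no exponent below $4$ gives a uniform estimate. The proof rests on an automatic continuity theorem: expected monotonicity makes a $W_p$-Lipschitz coefficient uniformly continuous on bounded subsets of $L^2$, with optimal modulus $r\log\log\frac1r$.

Two other conclusions are lost outright. For every $p>2$ and every infinite jump intensity we construct a $G$-monotone system with unequal dimensions and two solutions, and uniformly dissipative systems with equal dimensions that acquire a second solution under arbitrarily small law perturbations. In both constructions only the law of $U$ enters. All our examples use an atomless initial $\sigma$-field.
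\end{abstract}

\section{Introduction}

We examine how far the Wasserstein hypothesis can be weakened for the fully coupled system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
X_t&=\xi_0+\int_0^t b(s,\Theta_s,\mu_s)\,\dd s+\int_0^t\sigma(s,\Theta_s,\mu_s)\,\dd W_s
+\int_0^t\!\!\int_E h(s,\Theta_s^-,e,\mu_s^-)\,\Nt(\dd s,\dd e),\\
Y_t&=g(X_T,\Law(X_T))+\int_t^T f(s,\Theta_s,\mu_s)\,\dd s-\int_t^T Z_s\,\dd W_s
-\int_t^T\!\!\int_E U_s(e)\,\Nt(\dd s,\dd e).
\end{aligned}\right.
\end{equation}
Here $X\in\R^n$, $Y\in\R^m$, $\Theta=(X,Y,Z,U)$ and $\mu_t=\Law(\Theta_t)$. The superscript $-$ means that $X,Y$ are replaced by their left limits, and $\Nt$ is a compensated Poisson measure with $\sigma$-finite intensity $\nu$.

Our starting point is the work of Feng and Garry~\cite{FG}. They assume $G$-monotonicity in expectation and Lipschitz dependence on $\mu_t$ in $W_2$. They obtain existence, uniqueness, a Lipschitz stability estimate independent of $\nu(E)$, and robustness under small law perturbations. Since $W_2\le W_p$ for $p>2$, Lipschitz continuity in $W_p$ is a weaker hypothesis. It admits statistics such as the $L^p$ norm of $|U_t|\wedge1$.

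Earlier mean-field versions of the Peng--Wu theorem~\cite{PW} also require the coefficients to be Lipschitz in $W_2$, or as maps on $L^2$. This holds for Brownian noise~\cite{ARY,BYZ,RSZ} and with jumps~\cite{LiMin}, and likewise for the decoupled theory of~\cite{Li} and the subsequent error analysis of~\cite{FG2}.

Links between monotonicity and regularity in the measure are known in other settings. Gangbo, M\'esz\'aros, Mou and Zhang~\cite{GMMZ} derive $W_2$-Lipschitz bounds for solutions of master equations with regular data from displacement monotonicity. Meynard~\cite{Mey} studies non-smooth $L^2$-monotone master equations. Cavagnari, Savar\'e and Sodini~\cite{CSS} describe law-invariant monotone and Lipschitz maps on $L^2$. We know of no earlier result that converts a $W_p$ bound and monotonicity into a modulus of continuity in $L^2$.

For each $2<p<\infty$, keeping the other hypotheses of~\cite{FG} and taking $\F_0$ atomless in the examples, we prove:
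\begin{enumerate}[label=(\roman*)]
\item failure of uniqueness at $(n,m)=(2,3)$ and of robustness at $n=m=2$, through the law of $U$ whenever $\nu(E)=\infty$, and through the law of $Z$ for every $\nu$ (Theorem~\ref{thm:non});
\item automatic continuity of monotone $W_p$-Lipschitz coefficients on bounded subsets of $L^2$, with the optimal modulus (Theorem~\ref{thm:mod});
\item well-posedness whenever $m=n$, with a stability estimate that loses the fourth power of an iterated logarithm (Theorem~\ref{thm:wp}); and
\item optimality of that power for forced systems when $\nu$ is infinite and atomless (Theorem~\ref{thm:four}).
\end{enumerate}
Two classical tools are borrowed. The weighted map in Section~\ref{sub:weight} is the quasi-linear map of Kalton and Peck~\cite{KP}, with an iterated logarithm as its profile. The limit argument for existence and the variables $x\pm y$ in Section~\ref{sub:non} go back to Minty~\cite{Minty}.

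Section~\ref{sec:set} fixes the hypotheses and Section~\ref{sec:main} gives the theorems. The upper bounds are proved in Section~\ref{sec:proof} and the lower bounds in Section~\ref{sec:ex}. Section~\ref{sec:concl} lists what is left open. Appendix~\ref{app} treats the diagonal form of the Lipschitz condition.

\section{The MV-FBSDEJ under $W_p$-dependence}\label{sec:set}

Fix $T>0$ and $p\in(2,\infty)$. As in~\cite{FG}, the mark space $E$ is countably generated. The filtration is the augmented one generated by a $d$-dimensional Brownian motion $W$, the Poisson measure $N$ and a $\sigma$-field $\F_0$, all independent. The tuple takes values in
\[
\mathcal H=\R^n\times\R^m\times\R^{m\times d}\times L^2(\nu;\R^m).
\]
We write $|\cdot|$ for the norm of any state space, $L^2(\nu)$ included. The symbols $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_{[s,t]}$ denote the norms of $L^2(\Omega)$, $L^p(\Omega)$ and $L^2(\Omega\times[s,t])$. Solutions lie in the space $\HH$ of tuples with $X,Y$ c\`adl\`ag adapted, $Z,U$ predictable, and
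\[
\|\Theta\|_\HH^2:=\E\sup_t|X_t|^2+\E\sup_t|Y_t|^2+\|(Z,U)\|_{[0,T]}^2<\infty .
\]
Put $\mathsf Z=(Z,U)$, $\Sigma=(\sigma,h)$ and $F=(f,-b,-\Sigma)$. The coefficients are deterministic Borel functions, with measure arguments in $\mathcal P_2$. There $W_p$ may equal $+\infty$. Below, $\delta$ denotes the difference along two square-integrable random inputs, each accompanied by its own law. All joint laws of the two inputs are allowed, as in~\cite[Remark~2.9]{FG}.

\begin{assumption}[Integrability]\label{a:int}
$\xi_0\in L^2(\F_0)$ and $\int_0^T|F(t,0,\delta_0)|^2\,\dd t<\infty$.
\end{assumption}

\begin{assumption}[$W_p$-Lipschitz coefficients]\label{a:lip}
There is $L>0$ such that, for a.e.\ $t$ and all pairs of inputs, almost surely,
\[
|\delta F|\le L\big(|\delta\Theta|+W_p(\Law\,\Theta,\Law\,\Theta')\big),\qquad
|\delta g|\le L\big(|\delta X|+W_p(\Law\,X,\Law\,X')\big).
\]
\end{assumption}

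\begin{assumption}[Expected $G$-monotonicity]\label{a:mon}
For a full-rank $G\in\R^{m\times n}$, a.e.\ $t$ and all pairs of inputs, $\E\ip{\delta g}{G\delta X}\ge\alpha\|G\delta X\|^2$ and
\[
\E\big[\ip{\delta f}{G\delta X}-\ip{\delta b}{G^\top\delta Y}-\ip{\delta\Sigma}{G^\top\delta\mathsf Z}\big]
\ge\beta_2\|G\delta X\|^2+\beta_1\big(\|G^\top\delta Y\|^2+\|G^\top\delta\mathsf Z\|^2\big).
\]
The constants are nonnegative, with $\alpha+\beta_1>0$ and $\beta_1+\beta_2>0$. Moreover $\beta_1>0$ if $m<n$, and $\alpha,\beta_2>0$ if $m>n$.
\end{assumption}

With $W_2$ in place of $W_p$ these are the hypotheses of~\cite{FG}, and then \eqref{eq:sys} has exactly one solution in $\HH$~\cite[Theorem~3.5]{FG}. We use that theorem in Section~\ref{sub:exist}.

A \emph{forcing} $q$ consists of square-integrable predictable processes $q^b,q^\Sigma,q^f$, added to $b,\Sigma,f$, and a variable $q^g\in L^2(\F_T)$, added to $g$. We set $\|q\|^2=\|(q^b,q^\Sigma,q^f)\|_{[0,T]}^2+\|q^g\|^2$.

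\begin{definition}[Admissible map]
Let $\mathsf H$ be a separable Hilbert space. A map $\phi:\mathsf H\times\mathcal P_2(\mathsf H)\to\mathsf H$, with lift $\Phi(\xi)=\phi(\xi,\Law\,\xi)$, is \emph{$L$-admissible} if
\begin{equation}\label{eq:free}
|\phi(x,\mu)-\phi(x',\mu')|\le L\big(|x-x'|+W_p(\mu,\mu')\big)
\end{equation}
everywhere, and $\E\ip{\Phi(\xi)-\Phi(\xi')}{\xi-\xi'}\ge0$ for all square-integrable $\xi,\xi'$.
\end{definition}

By Lemma~\ref{lem:diag} we may assume that $F(t,\cdot,\cdot)$ and $g$ satisfy \eqref{eq:free}. They are then $L$-admissible when $m=n$ and $G$ is the identity.

\section{Main results}\label{sec:main}

\begin{theorem}[Loss of uniqueness and of robustness]\label{thm:non}
Let $\nu(E)=\infty$ and let $\F_0$ be atomless.
\begin{enumerate}[label=(\alph*)]
\item Some system with $n=2$ and $m=3$ satisfies Assumptions~\ref{a:int}--\ref{a:mon}, depends on the law only through $\Law(U_t)$, and has two solutions in $\HH$.
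\item For every $L'>0$ there is a law-free system with $n=m=2$ and $G=\mathrm{Id}$, satisfying the assumptions with $L=2$, $\alpha=1$ and $\beta_1=\beta_2=\frac12$, with the following property. Adding to $b$ and $f$ a suitable bounded function of $(t,\Law(U_t))$, which is $L'$-Lipschitz in $W_p$, gives a system with two solutions in $\HH$.
\end{enumerate}
With $Z$ in place of $U$, both statements hold for every $\nu$.
\end{theorem}

Thus neither Theorem~3.3 of~\cite{FG} nor the law-perturbation statement of its Corollary~3.6 extends to any $p>2$. At equal dimensions, however, monotonicity supplies almost all of the missing regularity. Set
\[
\ell(s):=\log\log(\ee^\ee+s),\qquad s\ge0 .
\]

\begin{theorem}[Automatic continuity]\label{thm:mod}
Let $\phi$ be $L$-admissible, $r=\|\xi-\xi'\|>0$ and $R=\|\xi\|+\|\xi'\|$. Then
\[
\|\Phi(\xi)-\Phi(\xi')\|\le C_pL\,r\,\ell(R/r).
\]
Conversely, there are $L_0,R_0,c>0$, depending only on $p$, such that for every small $r$ some $L_0$-admissible map on $\R^2$ and some $\xi,\xi'$ at distance $r$, with $R\le R_0$, satisfy $\|\Phi(\xi)-\Phi(\xi')\|\ge c\,r\,\ell(1/r)$.
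\end{theorem}

\begin{theorem}[Well-posedness and stability at equal dimensions]\label{thm:wp}
Let $m=n$ and let Assumptions~\ref{a:int}--\ref{a:mon} hold. Then \eqref{eq:sys} has exactly one solution in $\HH$. Suppose that $\Theta^1,\Theta^2\in\HH$ solve it with initial data $\xi_0^1,\xi_0^2$ and forcings $q^1,q^2$, and that $\varepsilon,R>0$ satisfy
\begin{equation}\label{eq:data}
\|\xi_0^1-\xi_0^2\|+\|q^1-q^2\|\le\varepsilon,\qquad \|\Theta^1\|_\HH+\|\Theta^2\|_\HH\le R .
\end{equation}
Then
\begin{equation}\label{eq:stab}
\|\Theta^1-\Theta^2\|_\HH\le C\,\varepsilon\,\ell(R/\varepsilon)^4,
\end{equation}
where $C$ depends only on $p,T,L,\alpha,\beta_1,\beta_2$ and the operator norms of $G$ and $G^{-1}$.
\end{theorem}

No moment above the second is assumed. Perturbations of the coefficients are covered by treating their differences as a forcing. For $p=2$ the estimate holds without the factor $\ell^4$~\cite[Lemma~4.3]{FG}.

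\begin{theorem}[Optimality of the fourth power]\label{thm:four}
Let $\nu$ be atomless with $\nu(E)=\infty$, let $\F_0$ be atomless, and let $0\le\vartheta<4$. There are $L,\beta_2>0$ and a sequence of systems with $n=m=2$ and $G=\mathrm{Id}$, all satisfying Assumptions~\ref{a:int}--\ref{a:mon} with these constants and $\alpha=1$, $\beta_1=0$, which have pairs of forced solutions obeying \eqref{eq:data} such that
\[
\frac{\|\Theta^1-\Theta^2\|_\HH}{\varepsilon\,\ell(R/\varepsilon)^{\vartheta}}\longrightarrow\infty .
\]
\end{theorem}

\begin{remark}[Unforced systems]\label{rem:unforced}
At least one factor $\ell$ is lost for every $\nu$ and without forcing, if $\F_0$ is atomless. Take $b=\Sigma=0$, $f=x$ and $g=x+\phi$, with $\phi$ from the converse in Theorem~\ref{thm:mod}. Then $Y_0=(1+T)\xi_0+\Phi(\xi_0)$.
\end{remark}

\section{Proof of well-posedness}\label{sec:proof}

Lemma~\ref{lem:tail} controls the tails of a coefficient increment. Lemma~\ref{lem:key} then bounds the increment by a Lipschitz term plus a weighted monotonicity pairing. Along the difference of two solutions the time integral of that pairing is small, which gives \eqref{eq:stab}. Existence follows by approximation. Admissibility involves only joint laws, so in the two lemmas we may take the probability space atomless.

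\subsection{Sublinear dependence on the law}

\begin{lemma}\label{lem:tail}
Let $\phi$ be $1$-admissible, $\mu=\Law\,\xi$ and $\|\xi\|\le R$. Then
\[
|\phi(x,\mu)-\phi(x,\delta_0)|\le25\big(R+R^{\frac1{p+1}}|x|^{\frac p{p+1}}\big),\qquad x\in\mathsf H .
\]
In particular $\|\Phi(\xi)-\Phi(0)\|\le51\|\xi\|$.
\end{lemma}

\begin{proof}
We may assume $R>0$ and $\phi(0,\delta_0)=0$. If $c:=\phi(0,\mu)\ne0$, apply monotonicity to $\xi$ and the constant $y=\E\xi+Rc/|c|$. Since $\|\Phi(\xi)-c\|\le R$, $|\Phi(y)|\le4R$ and $\|\xi-y\|\le3R$, we get $0\le-R|c|+15R^2$. Hence $|\phi(x,\mu)|\le15R+|x|$, which settles the case $|x|\le2R$.

Let $|x|>2R$ and $D:=\phi(x,\mu)-\phi(x,\delta_0)\neq0$. Put $\pi=(R/|x|)^{p/(p+1)}<3/4$ and $s=|x|\pi^{1/p}=R/\pi$. Choose an event $A\subset\{|\xi|\le2R\}$ of probability $\pi$, and set
\[
\xi_1=x\one_A+\xi\one_{A^c},\qquad \xi_2=(x+sD/|D|)\one_A .
\]
Their laws are within $2s$ of $\mu$ and $\delta_0$ in $W_p$. So $\Phi(\xi_1)-\Phi(\xi_2)$ is within $5s$ of $D$ on $A$, and has norm at most $15R+|\xi|+4s$ on $A^c$. Monotonicity gives
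\[
0\le\pi(-s|D|+5s^2)+16R^2+4sR .
\]
Dividing by $\pi s=R$ yields $|D|\le9s+16R$.
\end{proof}

\subsection{A weighted monotonicity inequality}\label{sub:weight}

For $\Lambda\ge\ee$ define
\[
w(s)=\log\log\big(\ee\vee(s\wedge\Lambda)\big),\qquad \KP V=w\big(|V|/\|V\|\big)V,\qquad\KP0=0 .
\]
Then $|w(s)-w(s')|\le|\log(s/s')|$. Using $b\log(a/b)\le a-b$ for $0<b\le a$, once for the pointwise norms and once for the $L^2$ norms, we obtain
\begin{equation}\label{eq:KP}
\|\KP V-\KP V'\|\le(2+\log\log\Lambda)\|V-V'\|,\qquad \|\Pi\KP V-\KP\Pi V\|\le2\|V\|
\end{equation}
for every orthogonal projection $\Pi$ of $\mathsf H$.

\begin{lemma}\label{lem:key}
Let $\phi$ be $1$-admissible, $\|\xi\|,\|\xi'\|\le R$, $V=\xi'-\xi$ and $\Delta=\Phi(\xi')-\Phi(\xi)$. With $c_p=16/\log\frac p{p-1}$ and a constant $C$ depending only on $p$,
\begin{equation}\label{eq:key}
\|\Delta\|^2\le C\|V\|^2+c_p\,\E\ip{\Delta}{\KP V}+CR^2\Lambda^{-2/(p+1)} .
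\end{equation}
\end{lemma}

\begin{proof}
Assume $r:=\|V\|>0$, and put $\rho=r+\|\Delta\|$ and $\tau=r/\rho$. Let $\lambda_0=16^p$ and $\lambda_k=\lambda_{k-1}^{p/(p-1)}$, so that $2\lambda_k^{1-2/p}\le\lambda_{k-1}/8$ for $k\ge1$. Let $k_*\ge0$ be the first index with $\lambda_{k_*}\ge\Lambda$. With $\lambda_{-1}=0$, define
\[
B_k=\{8|V|\le|\Delta|,\ \lambda_{k-1}\rho<|\Delta|\le\lambda_k\rho\},\qquad S_k=\{|V|>\lambda_k\rho\},
\]
and $a_k=\E[|\Delta|^2;B_k]$, $J_k=\E[\ip\Delta V;S_k]$.

\emph{Step 1 (one scale).} For $t\in(0,1]$ put $\Gamma=t\Delta\one_{B_k}$, which vanishes on $S_k$. Let $\xi''=\xi+V\one_{S_k^c}+\Gamma$. Interpolating between $L^2$ and $L^\infty$,
\[
\|\xi''-\xi\|_p\le\varpi:=(t+\tau^{2/p})\rho\lambda_k^{1-2/p}.
\]
Hence $H:=\Phi(\xi'')-\Phi(\xi)$ satisfies $|H|\le|V|+|\Gamma|+\varpi$, and $|H|\le\varpi$ on $S_k$. Monotonicity for the pair $(\xi',\xi'')$ reads $\E\ip{\Delta-H}{V\one_{S_k}-\Gamma}\ge0$. Since $\E[|V|;S_k]\le r^2/(\lambda_k\rho)$, it follows that
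\[
ta_k\le J_k+\E\big[(|V|+|\Gamma|+\varpi)|\Gamma|\big]+2r^2\lambda_k^{-2/p}.
\]
For $k\ge1$ take $t=\frac14$, so that $|V|+|\Gamma|+\varpi\le|\Delta|/2$ on $B_k$. For $k=0$ take $t=\tau^{1/2}$ and use $J_0\le\rho r$ and $\|\Gamma\|\le t\rho$. This gives
\[
a_k\le8J_k+16r^2\lambda_k^{-2/p}\quad(k\ge1),\qquad a_0\le C\rho^2\tau^{1/p}.
\]

\emph{Step 2 (the tail).} The event $B_*=\{8|V|\le|\Delta|,\ |\Delta|>\lambda_{k_*}\rho\}$ has probability at most $\Lambda^{-2}$. On it,
\[
|\Delta|\le\tfrac87\,|\phi(\xi,\Law\,\xi')-\phi(\xi,\Law\,\xi)| .
\]
By Lemma~\ref{lem:tail} the right-hand side has norm at most $CR$ in $L^{2(p+1)/p}$. H\"older's inequality gives $\E[|\Delta|^2;B_*]\le CR^2\Lambda^{-2/(p+1)}$.

\emph{Step 3 (summation).} The event $\{|\Delta|<8|V|\}$ contributes at most $64r^2$. With $\mathsf n(s)=\#\{1\le k\le k_*:\lambda_k<s\}$ we therefore have
\[
\|\Delta\|^2\le Cr^2+C\rho^2\tau^{1/p}+8\,\E\big[\mathsf n(|V|/\rho)\ip\Delta V\big]+CR^2\Lambda^{-2/(p+1)}.
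\]
The numbers $\log\log\lambda_k$ form an arithmetic progression with step $\log\frac p{p-1}$, so $|8\mathsf n-\frac12c_pw|\le C$. Replacing $8\mathsf n(|V|/\rho)$ by $\frac12c_pw(|V|/r)$ thus costs at most $C(1+\log\frac1\tau)\rho r\le C\rho^2\tau^{1/p}$. Finally $C\rho^2\tau^{1/p}\le\frac12\|\Delta\|^2+C'r^2$ by Young's inequality.
\end{proof}

Applying the lemma to $\phi/L$ with $\Lambda=(\ee^\ee+R/r)^{p+1}$, and using $\|\KP V\|\le r\log\log\Lambda$, proves the upper bound in Theorem~\ref{thm:mod}.

\subsection{Stability}

\begin{proof}[Proof of \eqref{eq:stab}]
Replacing $Y,\mathsf Z,f,g$ by their images under $G^\top$, we may assume $G=\mathrm{Id}$. Either $\beta_1>0$ (Case~A) or $\alpha,\beta_2>0$ (Case~B). Write $V=(x,y,z)$ for the difference of the two triples $(X,Y,\mathsf Z)$, and $\Delta=\delta F$. Set
\[
\M=\|V\|_\HH+\|\Delta\|_{[0,T]}+\varepsilon,\qquad \kappa=(\varepsilon/\M)^{1/4}\le1 .
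\]
Lemma~\ref{lem:tail} shows that $\M<\infty$. Take $\Lambda=(\ee^\ee+R/\varepsilon)^{p+1}$ and $l=2+\log\log\Lambda\le C\ell(R/\varepsilon)$. It suffices to prove $Cl\kappa\ge1$, so we may assume $l\kappa\le1$.

A dot denotes the drift of a process and a hat its martingale integrand. Thus
\[
\dot x=\delta b+\delta q^b,\qquad\hat x=\delta\Sigma+\delta q^\Sigma,\qquad\dot y=-\delta f-\delta q^f,\qquad\hat y=z .
\]
Each has norm at most $\M$ in $L^2(\Omega\times[0,T])$.

\emph{Step 1 (one process is small).} It\^o's product formula and Assumption~\ref{a:mon} give
\[
\alpha\|x_T\|^2+\beta_2\|x\|_{[0,T]}^2+\beta_1\|(y,z)\|_{[0,T]}^2\le C\varepsilon\M=C\kappa^4\M^2 .
\]
Let $(a,c)=(y,x)$ in Case~A and $(a,c)=(x,y)$ in Case~B. We claim that
\begin{equation}\label{eq:small}
\|a\|_{[0,T]}\le C\kappa^2\M,\qquad \sup_t\|a_t\|+\|\hat a\|_{[0,T]}\le C\kappa\M .
\end{equation}
The first bound is immediate. By It\^o's formula it implies
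\[
\big|\,\|a_t\|^2-\|a_s\|^2-\|\hat a\|_{[s,t]}^2\,\big|\le C\kappa^2\M^2,\qquad s\le t .
\]
In Case~B take $t=T$. In Case~A, $\hat a=z$ is already controlled, and we average over one of the two times. This proves \eqref{eq:small}.

\emph{Step 2 (the weighted pairing).} Apply Lemma~\ref{lem:key} to $F(t,\cdot,\cdot)/L$. Split $\KP V_t$ into components by \eqref{eq:KP}, absorbing the error $C\|\Delta_t\|\|V_t\|$. After integration in time, the last term of \eqref{eq:key} contributes at most $C\varepsilon^2$ and the forcings at most $Cl\varepsilon\M$. Hence
\[
\|\Delta\|_{[s,t]}^2\le C\|V\|_{[s,t]}^2+Cl\varepsilon\M
+C\Big|\int_s^t\E\big[\ip{\dot c}{\KP a}+\ip{\hat x}{\KP\hat y}+\ip{\dot a}{\KP c}\big]\dd u\Big| .
\]
The first two terms of the integral contribute at most $Cl\kappa\M^2$, by \eqref{eq:small}.

For the third, extend $c$ by $c_0$ to negative times. Put $\psi_u=\KP c_u$ and $\bar\psi_u=\kappa^{-2}\int_{u-\kappa^2}^u\psi_v\,\dd v$. For $0\le v\le\kappa^2$ the isometry gives $\int_0^T\|c_u-c_{u-v}\|^2\dd u\le C\kappa^2\M^2$. So, by \eqref{eq:KP},
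\[
\|\psi-\bar\psi\|_{[0,T]}\le Cl\kappa\M,\qquad
\|\bar\psi'\|_{[0,T]}\le Cl\M/\kappa,\qquad \sup_u\|\bar\psi_u\|\le Cl\M .
\]
Since $\bar\psi$ is adapted and absolutely continuous,
\[
\int_s^t\E\ip{\dot a}{\psi}\,\dd u=\int_s^t\E\ip{\dot a}{\psi-\bar\psi}\,\dd u+\Big[\E\ip{a_u}{\bar\psi_u}\Big]_s^t-\int_s^t\E\ip a{\bar\psi'}\,\dd u .
\]
By \eqref{eq:small}, each term is at most $Cl\kappa\M^2$ in absolute value. With $\mathcal E:=l\kappa\M^2$ we have shown that
\begin{equation}\label{eq:eff}
\|\Delta\|_{[s,t]}^2\le C_1\big(\|V\|_{[s,t]}^2+\mathcal E\big),\qquad 0\le s\le t\le T,
\end{equation}
where $C_1$ does not depend on $l$.

\emph{Step 3 (closure).} In Case~A, Step~1 gives $\|(y,z)\|_{[0,T]}^2+\|y_T\|^2\le C\mathcal E$. The forward equation and \eqref{eq:eff} then give $\|x_t\|^2\le C\mathcal E+C\|x\|_{[0,t]}^2$.

In Case~B, $\|x\|_{[0,T]}^2\le C\mathcal E$. Lemma~\ref{lem:key} applied to $g/L$ gives $\|y_T\|^2\le C(l^2\|x_T\|^2+\varepsilon^2)\le C\mathcal E$. By It\^o's formula and \eqref{eq:eff},
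\[
\|y_t\|^2+\|z\|_{[t,T]}^2\le C\mathcal E+C\|y\|_{[t,T]}^2+\frac{\|\Delta\|_{[t,T]}^2}{2C_1}
\le C\mathcal E+C\|y\|_{[t,T]}^2+\tfrac12\|z\|_{[t,T]}^2 .
\]
In both cases Gr\"onwall's lemma yields $\|V\|_{[0,T]}^2\le C\mathcal E$. The same bound follows for $\|\Delta\|_{[0,T]}^2$ by \eqref{eq:eff}, and then for $\|V\|_\HH^2$ by Doob's inequality. Thus $\M^2\le Cl\kappa\M^2$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wp}}\label{sub:exist}

\begin{proof}
Again let $G=\mathrm{Id}$. Uniqueness follows from \eqref{eq:stab} as $\varepsilon\downarrow0$. The zero tuple solves a forced system, and $s\le C\ell(s)^4$ forces $s$ to be bounded. So \eqref{eq:stab} also shows that any solution satisfies
\begin{equation}\label{eq:apriori}
\|\Theta\|_\HH\le C\big(\|\xi_0\|+|g(0,\delta_0)|+\|F(\cdot,0,\delta_0)\|_{[0,T]}\big).
\end{equation}

\emph{Step 1 (approximation).} Let $\zeta_2,\dots,\zeta_k$ be independent with law $\mu$, and set
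\[
F_k(t,\theta,\mu)=\E\,F\Big(t,\theta,\tfrac1k\big(\delta_\theta+\textstyle\sum_{i=2}^k\delta_{\zeta_i}\big)\Big).
\]
Define $g_k$ likewise. The values at $(0,\delta_0)$ are unchanged. Coupling the samples gives
\[
|F_k(t,\theta,\mu)-F_k(t,\theta',\mu')|\le2L|\theta-\theta'|+L\min\{W_p(\mu,\mu'),\,kW_2(\mu,\mu')\}.
\]
Assumption~\ref{a:mon} passes to $(F_k,g_k)$ with the same constants. To see this, apply it to the empirical law of $k$ independent copies of the input pair, take expectations, and use exchangeability. By~\cite[Theorem~3.5]{FG} the system $(F_k,g_k)$ has a solution $\Theta^k$. By \eqref{eq:apriori} these solutions are bounded in $\HH$.

\emph{Step 2 (Minty's argument).} Let $\mathbb L$ be the product of the space of square-integrable predictable $\mathcal H$-valued processes with $L^2(\F_T;\R^n)$. Let $\mathbf F,\mathbf F_k:\mathbb L\to\mathbb L$ be the lifts of $(F,g)$ and $(F_k,g_k)$. They are monotone, and have uniformly linear growth by Lemma~\ref{lem:tail}. The map $\mathbf F$ is continuous, by the upper bound in Theorem~\ref{thm:mod} and dominated convergence. If $\mathbf v\in\mathbb L$ takes finitely many values, then $\mathbf F_k\mathbf v\to\mathbf F\mathbf v$ by the law of large numbers.

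Along a subsequence, $\mathbf x^k:=(\Theta^k,X^k_T)\rightharpoonup\mathbf x$ and $\mathbf F_k\mathbf x^k\rightharpoonup\chi$. The equations are linear and continuous in $(\mathbf x^k,\mathbf F_k\mathbf x^k)$. Hence $\mathbf x=(\Theta,X_T)$, where $\Theta\in\HH$ solves \eqref{eq:sys} with the coefficients replaced by the components of $\chi$, and $Y_0^k\rightharpoonup Y_0$. The product formula gives
\[
\ip{\mathbf F_k\mathbf x^k}{\mathbf x^k}=\E\ip{\xi_0}{Y^k_0}\longrightarrow\E\ip{\xi_0}{Y_0}=\ip\chi{\mathbf x}.
\]
So the monotonicity of $\mathbf F_k$ yields $\ip{\chi-\mathbf F\mathbf v}{\mathbf x-\mathbf v}\ge0$ for finitely valued $\mathbf v$, and by density for all $\mathbf v$. Take $\mathbf v=\mathbf x-s\mathbf w$, divide by $s$ and let $s\downarrow0$. This gives $\chi=\mathbf F\mathbf x$.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section $\F_0$ is atomless.

\subsection{Two solutions from the law of the jump integrand}\label{sub:non}

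We first build a BSDE whose integrand is much larger in $L^p$ than its driver. The forward noise dies out at a random time, and the integrand concentrates on the event that this time is imminent.

Fix $\epsilon>0$ with $2\epsilon^2T^2\le1$, an integer $B$ with $B^{(p-2)/(3p)}\ge4$, and a large integer $\omega_0$. For $j\ge0$ put
\[
I_j=\big(T(1-2^{-j}),\,T(1-2^{-j-1})\big],\quad \omega_j=\omega_0B^j,\quad a_j=\epsilon/\omega_j,\quad d_j=(\epsilon\omega_{j+1})^{-2/3}.
\]
We take $\omega_0$ so large that $d_0\le T$. Since $\nu$ is infinite and $\sigma$-finite, there are sets $E_j$ with $1/d_j\le\nu(E_j)<\infty$. For $t\in I_j$ let $\omega(t)=\omega_j$, $a(t)=a_j$ and $\varrho_t=\nu(E_j)^{-1/2}\one_{E_j}$.

For $\mathsf x\in\R^2$ set $\bar h(t,\mathsf x)=(0,\epsilon(\mathsf x^1-t)^+\varrho_t)$, which is $\epsilon$-Lipschitz into $L^2(\nu;\R^2)$. Let
\[
\dd P_t=\int_E\bar h(t,P_{t-})(e)\,\Nt(\dd t,\dd e),
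\]
where $P^1_0$ and $P^2_0$ are independent and uniform on $[0,2T]$ and $[0,2\pi]$. Note that $P^1$ is constant in time. Define
\[
Q_t=\E\Big[\int_t^Ta(s)\cos(\omega(s)P^2_s)\,\dd s\,\Big|\,\F_t\Big],
\]
and let $\widehat U$ be its jump integrand. Finally put $\mathfrak m(U)=\|\,|U|\wedge1\|_p$. This is a function of $\Law(U)$, and it is $1$-Lipschitz in $W_p$.

\begin{lemma}[Amplification]\label{lem:amp}
For every $K>0$, if $\omega_0$ is large enough then $\mathfrak m(\widehat U_t)\ge K2^ja_j$ for all $j$ and a.e.\ $t\in I_j$.
\end{lemma}

\begin{proof}
Write $h_t=\epsilon(P^1-t)^+\varrho_t$ and $\chi_{t,s}(\omega)=\E[\ee^{i\omega(P_s^2-P_t^2)}\mid P^1]$. Given $P^1$, the process $P^2$ has independent increments. Hence $\E[\ee^{i\omega P^2_s}\mid\F_t]=\ee^{i\omega P^2_t}\chi_{t,s}(\omega)$. By It\^o's formula and stochastic Fubini, $Q$ has no Brownian part and
\[
\widehat U_t=\mathrm{Re}\sum_k\ee^{i\omega_kP^2_{t-}}c_k(t),\qquad
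c_k(t)=a_k\big(\ee^{i\omega_kh_t}-1\big)\int_{I_k\cap(t,T]}\chi_{t,s}(\omega_k)\,\dd s .
\]
We have $\sum_k|c_k(t)|\le\epsilon T|h_t|\le1$, so the truncation in $\mathfrak m$ is inactive. Given $P^1$, the variable $P^2_{t-}$ is uniform modulo $2\pi$. As the $\omega_k$ are distinct positive integers,
\[
\E\big[|\widehat U_t|^2\mid P^1\big]=\tfrac12\sum_k|c_k(t)|^2 .
\]
Let $t\in I_j$ and $\omega=\omega_{j+1}$. Consider the event $\{d_j/2\le P^1-t\le d_j\}$, of probability $d_j/(4T)$. On it, $\omega(P_s^2-P_t^2)$ has conditional second moment at most $\omega^2\epsilon^2d_j^3/3=\frac13$, so $\mathrm{Re}\,\chi_{t,s}(\omega)\ge\frac12$. Also $0\le\omega h_t(e)\le1$ for every mark, so in $L^2(\nu)$
\[
|\ee^{i\omega h_t}-1|\ge\tfrac12\omega|h_t|\ge\tfrac14d_j^{-1/2}.
\]
Thus $|c_{j+1}(t)|\ge\frac18a_{j+1}|I_{j+1}|d_j^{-1/2}$ on this event. Conditional Jensen gives
\[
\mathfrak m(\widehat U_t)\ge c\,a_j2^{-j}d_j^{1/p-1/2}\ge c'\omega_0^{(p-2)/(3p)}\,2^ja_j ,
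\]
with $c,c'>0$ independent of $j$ and $\omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Start from the system on $\R^2\times\R^2$ with
\begin{equation}\label{eq:base}
b=-y,\qquad\sigma=-z,\qquad h=-u+\ee^{-t}\bar h\big(t,\ee^t(x+y)\big),\qquad f=x,\qquad g=x .
\end{equation}
Its map $F$ differs from the identity by a map with Lipschitz constant $O(\epsilon)$. For small $\epsilon$, any such system satisfies the assumptions with $G=\mathrm{Id}$, $L=2$, $\alpha=1$ and $\beta_1=\beta_2=\frac12$. System \eqref{eq:base} is solved by $X=Y=\frac12\ee^{-t}P$.

(a) Add a third backward coordinate with terminal value $0$ and driver
\[
f^3=\cos\big(\omega(t)\ee^t(x^2+y^2)\big)\min\{a(t),\,\epsilon\,\mathfrak m(U^3_t)\},
\]
where superscripts denote coordinates. Since $a\omega=\epsilon$, Assumption~\ref{a:lip} holds. Assumption~\ref{a:mon} holds with $Gx=(x,0)$, because the new coordinate does not enter the pairing. One solution has $Y^3=0$. By Lemma~\ref{lem:amp} with $K=1/\epsilon$, another has $(Y^3,U^3)=(Q,\widehat U)$.

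(b) Let $A(t)=2B(\epsilon T)^{-1}2^ja_j$ on $I_j$. Then $A$ is bounded and $\epsilon\int_t^TA\ge a(t)$. Add $\frac12\ee^t\varphi$ to both $b$ and $f$ in \eqref{eq:base}, where
\[
\varphi^1=\cos\big(\omega(t)\ee^t(x^2+y^2)\big)\min\{a(t),\,\epsilon\ee^{-t}|y^2-x^2|\},\qquad
\varphi^2=\min\{A(t),\,\epsilon\,\mathfrak m(U_t^1)\}.
\]
The term $\varphi^1$ is law-free and $O(\epsilon)$-Lipschitz, and we count it as part of the unperturbed system. The term $\varphi^2$ gives the law perturbation. Its $W_p$-Lipschitz constant is at most $\epsilon\ee^T\le L'$ for small $\epsilon$.

In the variables $\mathbf P=\ee^t(X+Y)$ and $\mathbf Q=\ee^{-t}(Y-X)$, the system says that $\mathbf P$ obeys the equation of $P$ and that $\mathbf Q$ solves the BSDE with driver $\varphi$ and terminal value $0$. Moreover $U^1$ is $\frac12\ee^t$ times the jump integrand of $\mathbf Q^1$. By Lemma~\ref{lem:amp} with $K=4B/(\epsilon^2T)$, one solution is
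\[
\mathbf P=P,\qquad\mathbf Q_t=\Big(Q_t,\int_t^TA(s)\,\dd s\Big).
\]
Let $\xi_0$ be its value of $X_0$. A second solution with the same $\xi_0$ has $\mathbf Q=0$ and $\mathbf P_0=2\xi_0$.

For the statements about $Z$, replace $\int_E\varrho_t\,\Nt(\dd t,\dd e)$ by $\dd W^1_t$. The factor $\ee^{i\omega h_t}-1$ becomes $i\omega\epsilon(P^1-t)^+$, and the same bounds hold.
\end{proof}

\begin{remark}[The role of infinite activity]
The mechanism in (a) cannot work when $\nu(E)<\infty$. Put $v(t)=\epsilon\int_t^T\mathfrak m(U^3_s)\,\dd s$. Then $|Y^3_t|\le v(t)$, so $|U_t^3(e)|\le2v(t)$ almost everywhere. Hence $\mathfrak m(U_t^3)\le2\nu(E)^{1/2}v(t)$, and $v=0$ by Gr\"onwall's lemma.
\end{remark}

\subsection{Monotone coefficients with a prescribed increment}

Step~1 of Lemma~\ref{lem:key} bounds the increment on one scale by the pairing $J_k$ carried by rarer events. The next lemma is a converse to that bound.

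\begin{lemma}[Realisation]\label{lem:real}
Let $c\ge1$ and $0<\eta\le\frac14$. Let $\iota$ take values in a finite set $S\subset\mathbb Z$, with $\pi_k=\Prob(\iota=k)\ge\pi_*>0$. Let $S_0\subset S$ satisfy
\begin{equation}\label{eq:sep}
\pi_j^{1/2-1/p}\le\eta\,\pi_k^{1/2}\qquad\text{for consecutive elements $k<j$ of }S_0 .
\end{equation}
For vectors $v_k,d_k$ in a separable Hilbert space $\mathsf H'$, put
\[
V=\pi_\iota^{-1/2}v_\iota,\qquad\Delta=\pi_\iota^{-1/2}d_\iota,\qquad J_k=\sum_{j\in S_0,\,j\ge k}\ip{d_j}{v_j}.
\]
Assume that
\begin{enumerate}[label=(\roman*)]
\item for $k\in S_0$, $J_k\ge0$ and $|d_k|\le c\max\{|v_k|,J_k^{1/2}\}$;
\item for $k\notin S_0$, $\ip{d_k}{v_k}=0$ and $|d_k|\le c|v_k|$.
\end{enumerate}
Then there are constants $C,C'$, depending only on $c$, and a $C'$-admissible map on $\R\times\mathsf H'$, vanishing at $(0,\delta_0)$, such that
\[
\Phi(\iota,aV)-\Phi(\iota,0)=a\,(0,\Delta+C\eta V)
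\qquad\text{whenever}\quad 2c\,|a|\,\|V\|_\infty\le\eta\,\pi_*^2\,\ee^{-1/\eta}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (a triangular linear map).} We find vectors $\mathsf e_k$ and skew operators $A_k$, all of norm at most $2c$, with $\mathsf e_k=0$ off $S_0$ and
\begin{equation}\label{eq:tri}
d_k=A_kv_k+\mathsf e_k\Big(\tfrac12\ip{\mathsf e_k}{v_k}+\sum_{j>k}\ip{\mathsf e_j}{v_j}\Big).
\end{equation}
For $k\in S_0$ put $J_k^+=J_k-\ip{d_k}{v_k}\ge0$ and
\[
c_k=\sqrt{2J_k}-\sqrt{2J_k^+},\qquad s_k=\tfrac12\Big(\sqrt{2J_k}+\sqrt{2J_k^+}\Big).
\]
Off $S_0$ put $c_k=s_k=0$. Then $c_ks_k=\ip{d_k}{v_k}$ and $c_k^2\le2|\ip{d_k}{v_k}|$. On $S_0$ we also have $s_k=\frac12c_k+\sum_{j>k}c_j$.

If $|d_k|>c|v_k|$, take $\mathsf e_k=d_k/s_k$ and $A_k=0$. Otherwise take
\[
\mathsf e_k=\frac{c_kv_k}{|v_k|^2},\qquad A_k=\frac{d_k\ip{v_k}{\cdot}-v_k\ip{d_k}{\cdot}}{|v_k|^2},
\]
both being zero if $v_k=0$. In each case $\ip{\mathsf e_k}{v_k}=c_k$ and $A_kv_k+s_k\mathsf e_k=d_k$, which gives \eqref{eq:tri}.

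\emph{Step 2 (the coefficient).} Let $s_*=\eta\pi_*^2$. Choose a smooth $\psi$ with $\psi(s)=s$ for $|s|\le s_*$, $|\psi|\le2s_*$, $0\le\psi'\le1$ and $|\psi''|\le C/s_*$. For $(\lambda,v)\in\R\times\mathsf H'$ put
\[
\zeta_k(\lambda)=(1-2|\lambda-k|)^+,\qquad\psi_k(v)=\psi(\ip{\mathsf e_k}v),\qquad\chi(v)=\min\{1,\eta\log^+(s_*/|v|)\},
\]
\[
w_k(\mu)=\frac{\pi_k^{1/2}}{\max\{\pi_k,\int\zeta_k\,\dd\mu\}},\qquad M_k(\mu)=w_k(\mu)\int\zeta_k\psi_k\,\dd\mu .
\]
Define
\[
\phi_0(\lambda,v,\mu)=\sum_k\zeta_k(\lambda)\Big[\chi(v)A_kv+\tfrac12\psi_k(v)\mathsf e_k+w_k(\mu)\nabla\psi_k(v)\sum_{j>k}M_j(\mu)\Big].
\]
At most one summand is nonzero. The lift of $\phi_0$ vanishes at $(\iota,0)$. At $(\iota,aV)$ all cutoffs are inactive, and the lift equals $a\Delta$ by \eqref{eq:tri}.

\emph{Step 3 (Lipschitz bounds).} We have $w_k\le\pi_k^{-1/2}$ and $|M_j|\le2s_*\pi_j^{1/2}$, with $M_j=0$ off $S_0$. So \eqref{eq:sep} gives
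\begin{equation}\label{eq:wM}
w_k\sum_{j>k}|M_j|\le4\eta s_*,\qquad k\in S_0 .
\end{equation}
Hence $\phi_0$ is $C$-Lipschitz in $v$ and $Cs_*$-Lipschitz in $\lambda$.

Now change the law along a coupling, one coordinate at a time. If the second coordinate changes by $H$, H\"older's inequality shows that $M_j$ changes by at most $C\pi_j^{1/2-1/p}\|H\|_p$. By \eqref{eq:sep}, $\phi_0$ changes by at most $C\|H\|_p$. If the first coordinate changes by $H^0$, then $w_k$ changes by at most $2\pi_*^{-3/2}\E|H^0|$. So $\phi_0$ changes by at most $Cs_*\pi_*^{-2}\E|H^0|=C\eta\,\E|H^0|$. This proves \eqref{eq:free}. It also shows that the lift is $C\eta$-Lipschitz in $L^2$ with respect to its first coordinate.

\emph{Step 4 (monotonicity).} Fix the first coordinate and move the second along a segment with direction $H\in L^2$. For $|v'|\le|v|$, skewness gives
\[
|\ip{\chi(v)A_kv-\chi(v')A_kv'}{v-v'}|\le2c\,|\chi(v)-\chi(v')|\,|v'|\,|v-v'|\le2c\eta|v-v'|^2 .
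\]
Let dots denote derivatives along the segment. The expected pairing of the other two terms of $\phi_0$ with $H$ is $\sum_k\big(\frac12\E[\zeta_k\psi_k\ip{\mathsf e_k}H]+\dot M_k\sum_{j>k}M_j\big)$. Its derivative equals
\[
\tfrac12\sum_k\Big(\E\big[\zeta_k\psi'\,\ip{\mathsf e_k}H^2\big]-\dot M_k^2\Big)+\tfrac12\Big(\sum_k\dot M_k\Big)^2+\sum_k\ddot M_k\sum_{j>k}M_j .
\]
Here $\dot M_k=w_k\E[\zeta_k\psi'\,\ip{\mathsf e_k}H]$. Since $w_k^2\E\zeta_k\le1$ and $0\le\psi'\le1$, the first sum is nonnegative by Cauchy--Schwarz. By \eqref{eq:wM} the last sum is at least $-C\eta\sum_k\E[\zeta_k|H|^2]$. Together with the last sentence of Step~3, this shows that $\phi=(0,\phi_0)+C\eta\,(\lambda,v)$ is monotone for a suitable $C$.
\end{proof}

From now on fix $B$ with $B(\frac12-\frac1p)\ge18$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mod}]
Take $\mathsf H'=\R$, $\eta=\frac14$ and $S=S_0=\{0,\dots,K\}$. Let $\pi_k=2^{-B^k}$ for $k\ge1$, with the remaining mass at $0$. Then \eqref{eq:sep} holds and $\|\iota\|\le1$. For $v_k=1$ and $d_k=K+1-k$ we have $J_k\ge d_k^2/2$, so Lemma~\ref{lem:real} applies with $c=2$. Moreover
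\[
\|\Delta+C\eta V\|\ge\|\Delta\|\ge K\|V\|/\sqrt3 .
\]
Every $0<a\le c_0\pi_K^{5/2}$ is allowed, with $c_0$ an absolute constant. Given a small $r$, take the largest $K$ with $r\le c_0\pi_K^{5/2}$, and $a=r/\|V\|$. Then $K$ is at least a constant multiple of $\ell(1/r)$.
\end{proof}

\subsection{A jump cascade: proof of Theorem~\ref{thm:four}}

We prescribe the difference of two solutions along a finite Markov chain, and obtain the coefficients from Lemma~\ref{lem:real}. The forward difference has norm of order one. A backward difference of size $M$ produces a pairing of size $M^{3/2}$ on a short-lived state. That pairing permits a driver of size $M^{3/4}$ on each of $K$ less rare states, and hence a new backward difference of size about $K^{1/2}M^{3/4}$. Iteration approaches $M=K^2$, and an initial perturbation of size about $1/M$ sets off the whole response.

\begin{proof}
Fix $I\ge1$ with $4(1-(3/4)^I)>\vartheta$, and let $K$ be a large integer. Constants may depend on $p,T,I$ but not on $K$. Put
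\[
\eta=K^{-10},\quad\gamma=\frac{20\log K}T,\quad\rho(t)=\ee^{-\gamma(t-T/2)^+},\quad
M_0=1,\quad M_i=\frac{K^{1/2}M_{i-1}^{3/4}}{\gamma^2}.
\]
Then $\rho(T)=\eta$ and $M_i=K^{2(1-(3/4)^i)+o(1)}$. For large $K$ we have $1\le\gamma^2\le M_1\le\dots\le M_I\le K^2$.

\emph{Step 1 (the chain).} The states are $o$, $\dagger$, $\mathsf f_0$, and $\mathsf f_i,\mathsf c_i,\mathsf a_{i1},\dots,\mathsf a_{iK}$ for $1\le i\le I$. Label them by consecutive integers from $0$, beginning with the list
\[
S_0:\quad o,\ \mathsf f_I,\ \mathsf a_{I1},\dots,\mathsf a_{IK},\ \mathsf f_{I-1},\ \dots,\ \mathsf f_1,\ \mathsf a_{11},\dots,\mathsf a_{1K},\ \mathsf f_0 .
\]
Attach the number $K^{-B^j}$ to the state of $S_0$ with label $j\ge1$. Call it $r_i$ for $\mathsf f_i$ and $r_{ik}$ for $\mathsf a_{ik}$. The transitions and their rates are
\[
o\to\mathsf f_i:\ r_i\quad(i\ge0),\qquad
\mathsf f_i\to\mathsf c_i\text{ and }\mathsf f_i\to\dagger:\ M_i\text{ each}\quad(i\ge1),\qquad
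\mathsf c_i\to\mathsf a_{ik}:\ r_{ik}/r_i .
\]
Since $\nu$ is infinite and atomless, we can assign to the transitions disjoint mark sets whose measures are these rates. The chain $\iota_t$ is then driven by $N$.

Define reference masses
\[
\bar\pi(\mathsf f_i)=r_i/M_i,\qquad\bar\pi(\mathsf c_i)=r_i,\qquad\bar\pi(\mathsf a_{ik})=r_{ik},\qquad\bar\pi(\dagger)=r_I .
\]
Start with mass $\eta\bar\pi$ on these states and the rest on $o$. Let $\pi_t$ be the law of $\iota_t$. The total exit rate from $o$, and from each $\mathsf c_i$, tends to zero as $K\to\infty$. Solving the forward equations in the order $o,\mathsf f_i,\mathsf c_i,\mathsf a_{ik},\dagger$ gives $\pi_t(o)\ge\frac12$ and, on the other states,
\begin{equation}\label{eq:mass}
C^{-1}\eta\bar\pi\le\pi_t\le C\bar\pi\quad(0\le t\le T),\qquad \pi_t\ge C^{-1}\bar\pi\quad(t\ge T/2).
\end{equation}
By the choice of $B$, condition \eqref{eq:sep} holds at every time.

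\emph{Step 2 (the difference process).} Define real functions $x,y$ of time and state by
\[
\begin{array}{c|cc}
 & x & y\\ \hline
\mathsf f_0 & r_0^{-1/2} & (1+2(T-t))\,r_0^{-1/2}\\
\mathsf f_i\ (i\ge1) & \rho M_i^{1/2}r_i^{-1/2} & \rho M_ir_i^{-1/2}\\
\mathsf c_i & 0 & 2\rho M_ir_i^{-1/2}\\
\mathsf a_{ik} & 0 & \rho\gamma^{-1}M_{i-1}^{3/4}r_{ik}^{-1/2}\\
\dagger & 0 & 0
\end{array}
\]
and $y(t,o)=1+\rho M_I/\gamma$. Write $x_t=x(t,\iota_t)$ and $y_t=y(t,\iota_t)$. Choose $x(t,o)$ so that
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\E[x_ty_t]=-1,\qquad x(T,o)=y(T,o).
\end{equation}
Explicitly, with $H(t)=\sum_i\pi_t(\mathsf f_i)\,(xy)(t,\mathsf f_i)$,
\[
x(t,o)=\frac{\pi_T(o)y(T,o)^2+H(T)+T-t-H(t)}{\pi_t(o)\,y(t,o)} .
\]
From \eqref{eq:mass} and $|\partial_t\pi_t(\mathsf f_i)|\le Cr_i$ we get
\[
H\le C(1+\rho^2M_I^{1/2}),\qquad|H'|\le C(1+\rho^2M_I^{3/2}),\qquad H(0)+H(T)\le C .
\]
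Since $\gamma\le M_I^{1/2}$, it follows that
\begin{equation}\label{eq:root}
|x(t,o)|\le C,\qquad|\partial_tx(t,o)|\le C(1+\rho M_I),\qquad|x(0,o)|\le C\gamma/M_I .
\end{equation}
In particular $\sup_t\|x_t\|\le C$. Fix $\beta_2\in(0,1]$, independent of $K$, with $\beta_2\|x_t\|^2\le1$.

Let $\mathcal L$ be the generator of the chain. The drift of $x_t$ is $\dot x=(\partial_t+\mathcal L)x$, and its jump integrand $\hat x\in L^2(\nu)$ records the increments along the transitions. The same holds for $y$. As functions of time and state, set
\[
V=(x,y,\hat y),\qquad\Delta=(-\dot y-\beta_2x,\,-\dot x,\,-\hat x).
\]
Then $\ip\Delta V=-(\partial_t+\mathcal L)(xy)-\beta_2x^2$.

\emph{Step 3 (hypotheses of Lemma~\ref{lem:real}).} Fix $t\ne T/2$, and put $v=\pi_t^{1/2}V$ and $d=\pi_t^{1/2}\Delta$. At $\dagger$ both vanish.

At $\mathsf f_0$ we have $\Delta=((2-\beta_2)x,0,0)$. At $\mathsf f_i$ with $i\ge1$ we have $x=M_i^{-1/2}y$, $\mathcal Ly=0$, and
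\[
|\hat y|=(2M_i)^{1/2}y,\quad|\dot y|\le\gamma y,\quad|\dot x|\le3M_i^{1/2}y,\quad|\hat x|=\sqrt2\,y,\quad\ip\Delta V\ge M_ixy .
\]
So at every $\mathsf f_i$, $i\ge0$, we have $|d|\le C|v|$ and $\ip dv\ge0$. By \eqref{eq:mass},
\begin{equation}\label{eq:flux}
\ip dv(\mathsf f_i)\ge C^{-1}\rho^2M_i^{3/2}\qquad(t>T/2).
\end{equation}

At $\mathsf c_i$ and $\mathsf a_{ik}$ we have $x=\dot x=\hat x=0$, so $\ip dv=0$. At $\mathsf c_i$, since $y(\mathsf a_{ik})\ge2y(\mathsf c_i)$,
\[
|\hat y|^2\ge\tfrac14\sum_k\frac{r_{ik}}{r_i}\,y(\mathsf a_{ik})^2=\frac{K\rho^2M_{i-1}^{3/2}}{4\gamma^2r_i}=\frac{\gamma^2y(\mathsf c_i)^2}{16}.
\]
The exit rate is at most one, so $|\mathcal Ly|\le|\hat y|$. Hence $|d|\le5|v|$.

At $\mathsf a_{ik}$ we have $d=0$ for $t<T/2$. For $t>T/2$,
\[
|d|\le C\rho M_{i-1}^{3/4}\le CJ_{\mathsf a_{ik}}^{1/2}
\]
by \eqref{eq:flux}, because $\mathsf f_{i-1}$ comes after $\mathsf a_{ik}$ in $S_0$.

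At $o$, the value $y\ge1$ and the jump to $\mathsf f_I$ give $|V|\ge C^{-1}(1+\rho M_I)$. Also
\[
|\partial_ty|+|\hat x|\le C(1+\rho M_I),\qquad|\mathcal Lx|\le|\hat x|,\qquad|\mathcal Ly|\le|\hat y| .
\]
With \eqref{eq:root} this yields $|d|\le C|v|$.

Finally, $J_o=\E\ip\Delta V=1-\beta_2\|x_t\|^2\ge0$ by \eqref{eq:energy}. Every other $J_k$ is a sum of nonnegative terms. So the lemma gives maps $\phi_t$ that are admissible with a constant independent of $t$ and $K$. Their explicit formulas are Borel in $t$.

\emph{Step 4 (the system).} Take $n=m=2$ and use the second forward coordinate as the label $\lambda$. Place $x,y,\hat y$ in the first coordinates of $X,Y,U$. Set
\[
F(t,\theta,\mu)=\phi_t(\theta,\mu)+\beta_2\,(\theta^X,0,0),\qquad g=\mathrm{id},
\]
where $\theta^X$ is the forward component of $\theta$. Assumptions~\ref{a:int}--\ref{a:mon} hold with $\alpha=1$, $\beta_1=0$ and constants independent of $K$.

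Let $\Theta^1$ have second forward coordinate $\iota_t$ and all other coordinates zero. Let $\Theta^2=\Theta^1+aV$, with the integrand evaluated at $\iota_{t-}$. There are $O(K)$ states. So by \eqref{eq:mass} we can choose $a>0$ that meets the smallness condition of Lemma~\ref{lem:real} at all times and has $\log\log(1/a)\le CK$.

Each $\Theta^k$ solves the system with its own residual as forcing. By the lemma, the interior forcings differ by $Ca\eta V$, up to signs and the order of components. The terminal forcings differ by $a(y_T-x_T)$, which vanishes at $o$ and $\mathsf f_0$. From Step~2,
\[
\|V_t\|\le C\gamma M_I,\qquad\|y_T-x_T\|\le C\eta\gamma M_I,\qquad\|x_0\|\le C(\eta^{1/2}+\gamma/M_I).
\]
Hence \eqref{eq:data} holds with $\varepsilon=Ca\gamma/M_I$ and $R=CK$, and $\ell(R/\varepsilon)\le CK$. On the other hand $\|\Theta^1-\Theta^2\|_\HH\ge a\|y_0\|\ge aM_I/(2\gamma)$. Therefore
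\[
\frac{\|\Theta^1-\Theta^2\|_\HH}{\varepsilon\,\ell(R/\varepsilon)^\vartheta}\ge\frac{M_I^2}{C\gamma^2K^\vartheta}=K^{4(1-(3/4)^I)-\vartheta+o(1)}\longrightarrow\infty .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

The exponent $2$ is the largest Wasserstein exponent for which the uniqueness, Lipschitz stability and robustness statements of~\cite{FG} hold as they stand. For $2<p<\infty$ and $m=n$, monotone systems remain well posed. Over the class of forced systems and all intensities, the best power of the iterated logarithm in their stability estimate is $4$.

We have not determined the best power at finite activity, or for unforced systems that differ only in their initial data. By Theorem~\ref{thm:wp} and Remark~\ref{rem:unforced} it lies between $1$ and $4$ in both cases. The case $m<n$ and positive results at $p=\infty$ are also not treated here.

\appendix
\section{The diagonal Lipschitz condition}\label{app}

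\begin{lemma}\label{lem:diag}
Let a Borel map $\phi$ satisfy \eqref{eq:free} almost surely along every pair $(\xi,\Law\,\xi)$, $(\xi',\Law\,\xi')$. Then some Borel map with the same lift satisfies \eqref{eq:free} everywhere.
\end{lemma}

\begin{proof}
For $0<s<1$ put
\[
\mu^{x,s}=\big(1-s\,\ee^{-|\cdot|}\big)\mu+s\Big(\int\ee^{-|y|}\mu(\dd y)\Big)\delta_x .
\]
This law has an atom at $x$, and $W_p(\mu^{x,s},\mu)^p\le s\int|y-x|^p\ee^{-|y|}\mu(\dd y)\to0$ as $s\downarrow0$. Independent inputs show that \eqref{eq:free} holds between $(x,\mu^{x,s})$ and $(x',(\mu')^{x',s'})$. Hence $\tilde\phi(x,\mu)=\lim_{s\downarrow0}\phi(x,\mu^{x,s})$ exists and satisfies \eqref{eq:free}. It is Borel, jointly with any time parameter.

Now couple $\xi$, of law $\mu$, independently with a variable of law $\mu^{x,s}$, and let $s\downarrow0$ along a sequence. This gives $|\phi(\xi,\mu)-\tilde\phi(x,\mu)|\le L|\xi-x|$ almost surely. Letting $x$ run through a countable dense set shows that the two lifts agree.
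\end{proof}

\end{document}
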